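# Confident but Uninformed: Competing Conjugate Bayesian Models with Far More Covariates than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents forecast an outcome from a common sample of $n$ observations on $k$ covariates. There is one agent for each subset of covariates, each holds the Normal-Inverse Gamma prior of Montiel Olea, Ortoleva, Pai and Prat, and the agent who expects the smallest loss wins. We characterize the winner when $k/n\to\infty$ and $\log k=o(\sqrt n)$. Under regularity conditions that allow correlated covariates and a nonlinear outcome, *the loss she expects tends to zero, while her actual loss approaches that of an agent who has seen no data*. This happens at any fixed signal-to-noise ratio, even when a rival learns the truth. With independent standard normal covariates, her model has dimension
$$(1+o_P(1))\,n\sqrt{\frac{\log\log(k/n)}{2\log(k/n)}},$$
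whatever the fixed hyperparameters and the true regression function. For sparse Gaussian regression, we also determine the effect of capping model size, and find the sharp threshold above which the winner stops learning.

Keywords: Bayesian linear regression, competition, overconfidence, high-dimensional model selection.

JEL: C11, C52, C55, D83.

## 1 Introduction

Suppose an asset is sold to the bidder who is most confident that she can forecast its environment. All bidders are Bayesian and study the same data, but they disagree about which variables matter. What kind of model does the winner hold, and does she forecast well?

Montiel Olea, Ortoleva, Pai and Prat (2019), henceforth MOPP, introduced this competition. They argue that scarce data favor simple models, because an agent with few parameters is quickly sure of them. Their leading example has five observations and a hundred covariates. Their formal small-sample results for the baseline model cover a single observation, or a fixed list of covariates with a prior that drifts with the sample size. These results do not say who wins when data are scarce *relative to the number of covariates*. That is the usual situation for someone forecasting returns, growth or demand.

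We answer this question in MOPP's model, with hyperparameters held fixed. When covariates far outnumber observations, the winner's model is much larger than any sufficiently sparse true model. She explains the sample almost perfectly and expects to forecast almost perfectly. Yet her forecast converges to the one she would have made without data.

**Summary of Results and Intuition.** Let $\Lambda=2\log(k/n)$ and $\ell=\log\Lambda$. Suppose that $k/n\to\infty$, that $\log k=o(\sqrt n)$, and that every model is represented.

Theorem 1 shows that the winner expects a loss of order at most $1/\Lambda$ and that her forecast vanishes. It requires bounded fourth moments, some noise in the outcome, and covariates whose second-moment matrix has bounded eigenvalues. The covariates must also be independent normal or contain some idiosyncratic noise.

Theorem 2 gives exact asymptotics for independent normal covariates. The winner uses about $n\sqrt{\ell/\Lambda}$ covariates. She expects a loss of about $\gamma v/\Lambda$ and incurs a loss of about $v$, where $v=\mathbb E[y^2]$ and $\gamma$ is the prior precision parameter.

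Theorem 3 caps model size in a sparse Gaussian regression. A cap that admits the true model and is $o(n/\Lambda)$ makes the winner accurate and correctly confident. As the cap grows through the order $n/\Lambda$, her actual loss doubles. When the cap crosses $n\ell/\Lambda$, she stops learning.

For a concrete case, let $v=1$ and $k=n^2$, and let the first covariate explain 99 percent of the variance of $y$. In the limit, the agent who uses only that covariate expects a loss of $0.01$, and she is right. She is outbid by an agent who expects a loss near $0$ and incurs a loss near $1$.

The argument has three steps. First, many covariates are correlated with the outcome by chance. Adding up enough of them, each with a tiny coefficient, reproduces the sample and yields an expected loss of order $1/\Lambda$. Second, a counting argument shows that nobody can match this confidence with fewer than about $n\ell/\Lambda$ covariates. Third, an agent with so many covariates expects each coefficient to be small relative to the noise. She would read a sizable coefficient vector as evidence of substantial noise, and would lose confidence. Hence the winner's coefficient vector is negligible. She attributes the past to a coincidence of many small causes, which she does not expect to recur.

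**Relation to Statistics, Econometrics, and Machine Learning.** It is well known that searching over many covariates produces spurious fit (Freedman, 1983), and that penalties of the Akaike type are then too weak (Birgé and Massart, 2007). An overfitted regression ordinarily captures the signal and adds noise, as happens here under a moderate cap. Unrestricted competition instead discards the signal. Section 6.1 compares our results with the closest work.

Section 2 sets up the model. Section 3 studies fit and estimation uncertainty at each dimension, and Section 4 characterizes the winner. Section 5 considers caps, another selection rule and other priors. Section 6 concludes. Proofs are in the appendices.

## 2 Model

The environment is that of MOPP, except that $k$ and the data generating process may depend on $n$.

**Data Generating Process.** The outcome $y\in\mathbb R$ and the covariates $x\in\mathbb R^k$ have joint law $\mathbb P$. Agents know the law of $x$. The matrix $\Sigma=\mathbb E[xx']$ has unit diagonal, and $v=\mathbb E[y^2]$.

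**Data.** Everyone sees the same $n$ independent draws, written $D_n=(Y,X)$. Column $j$ of $X$ is $X_j$, and a subscript $J$ selects the coordinates in $J$.

**Actions and utility.** Each agent chooses a forecast function and bears its squared error at a fresh draw of $(x,y)$.

### 2.1 Models and Competition

There is one agent for each nonempty $J\subseteq\{1,\dots,k\}$. She believes that $y=x_J'\beta+\epsilon$ with $\epsilon\mid x\sim\mathcal N(0,\sigma^2)$, and her prior is
$$\beta\mid\sigma^2\sim\mathcal N\Big(0,\frac{\sigma^2}{\gamma|J|}\,\mathbb I\Big),\qquad \sigma^2\sim\text{Inv-Gamma}(a_0,b_0).$$
The hyperparameters $a_0>1$, $b_0>0$ and $\gamma>0$ are common and fixed. Without data, all agents are equally confident, forecast zero, and incur loss $v$.

Define
$$F_J=\min_\beta\ \big\{\|Y-X_J\beta\|^2+\gamma|J|\,\|\beta\|^2\big\},\qquad T_J=\operatorname{Tr}\big[(X_J'X_J+\gamma|J|\,\mathbb I)^{-1}\Sigma_J\big],$$
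and let $\hat\beta_J$ be the minimizer. Agent $J$ forecasts $x_J'\hat\beta_J$. By Lemma 2 of MOPP, her posterior expected loss, which we call her *subjective loss*, is
$$L_J=\frac{(2b_0+F_J)(1+T_J)}{n'},\qquad n'=n+2a_0-2. \tag{1}$$
Thus $F_J$ measures model fit and $T_J$ measures estimation uncertainty. Her *actual loss* is $R_J=\mathbb E[(y-x_J'\hat\beta_J)^2\mid D_n]$, computed under $\mathbb P$.

**The Competition Mechanism.** The winner $J^*$ is any minimizer of $L_J$. For example, she wins a second-price auction for an asset that pays a large constant minus its owner's squared forecast error.

### 2.2 Assumptions

Limits are taken as $n\to\infty$, and "w.h.p." means with $\mathbb P$-probability tending to one. The constant $C$ does not depend on $n$. Throughout,
$$\Lambda=2\log(k/n),\qquad \ell=\log\Lambda .$$

**Assumption 1.** *$k/n\to\infty$ and $\log k=o(\sqrt n)$.*

**Assumption 2.** *The moment $\mathbb E[y^4]$, the conditional density of $y$ given $x$, and the largest eigenvalue of $\Sigma$ are all at most $C$.*

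**Assumption 3.** *One of the following holds.*

*(a) $x\sim\mathcal N(0,\mathbb I_k)$.*

*(b) $x=h+\xi$, where $\xi$ is independent of $(h,y)$ and has independent mean-zero coordinates with $\mathbb E[\xi_j^4]\le C$. Moreover, $\mathbb E[\xi_j^2]\ge1/C$ for at least $\sqrt{nk}$ indices $j$.*

Assumption 2 imposes no functional form and allows any fixed population $R^2$ below one. Assumption 3(b) holds if covariates are measured with independent errors satisfying these moment bounds. It also holds if $(x,y)$ is jointly normal with covariance eigenvalues bounded away from zero.

**Definition 1.** *$\mathbb P$ is a* Gaussian regression *if $x\sim\mathcal N(0,\mathbb I_k)$ and $y=x'\beta_0+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma_0^2)$ is independent of $x$, $\sigma_0>0$ is fixed, and $\|\beta_0\|$ is bounded.*

A Gaussian regression satisfies Assumptions 2 and 3(a), with $v=\sigma_0^2+\|\beta_0\|^2$.

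Under Assumption 2, the definitions and Minkowski's inequality give
$$0\le T_J\le\frac1\gamma,\qquad \|\hat\beta_J\|^2\le\frac{F_J}{\gamma|J|},\qquad \big|\sqrt{R_J}-\sqrt v\big|\le\sqrt C\,\|\hat\beta_J\|. \tag{2}$$

## 3 Characterizing Fit and Estimation Uncertainty

Our first lemma says that every very confident agent has a large model and a negligible forecast.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix $\eta\in(0,1)$ and a positive sequence $K_n=o(\ell)$. W.h.p., every $J$ with $L_J\le K_n/\Lambda$ satisfies*
$$|J|\ge(1-\eta)\frac{n\ell}{\Lambda}\qquad\text{and}\qquad\|\hat\beta_J\|^2\le\frac{2K_n}{\gamma\ell}.$$

To locate the winner exactly, we need the best fit at each dimension. Define $Q_J\ge0$ by $F_J=\|Y\|^2/(1+Q_J)$, so that a larger $Q_J$ means a better fit.

**Lemma 2.** *Suppose Assumptions 1, 2 and 3(a) hold.*

*i. Fix $\eta\in(0,1)$. W.h.p., for every $m$ and every $J$ of size $m$,*
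$$\gamma Q_J<q_m:=\max\Big\{\frac\Lambda2,\ \Lambda-(1-\eta)\frac{n\ell}{m}+3\ell\Big\}.$$

*ii. For any deterministic sequence $1\le m\le n$, w.h.p. some $J$ of size $m$ satisfies*
$$\gamma Q_J\ge\Lambda-\Big(\ell+\frac{16}\gamma\Big)\frac nm-8\ell .$$

For $n\ell/\Lambda\ll m\ll n$, the two bounds agree in both the leading term $\Lambda$ and the correction $n\ell/m$. All these dimensions fit equally well to first order, so the correction decides the competition.

Estimation uncertainty depends essentially on dimension alone.

**Lemma 3.** *Suppose Assumptions 1 and 3(a) hold. W.h.p., $\big|\|X_j\|^2-n\big|\le n^{4/5}$ for all $j$, and every $J$ satisfies, with $m=|J|$,*
$$T_J\ge\frac{m}{\gamma m+n+n^{4/5}},$$
*and, if $m\le n/2$,*
$$\sqrt{T_J}\le\sqrt{\frac m{n-m-1}}+\frac2\gamma\sqrt{\frac{\log k}m}.$$

Fix $c>0$. Since $\Lambda\log k=o(n)$, Lemma 3 gives $T_J=o(1)$ when $cn/\Lambda\le m=o(n)$. It gives $T_J=(1+o(1))\,m/n$ when $cn/\sqrt\Lambda\le m=o(n)$. Both statements are uniform in $J$.

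## 4 Competing Models

### 4.1 The winner with $n$ large relative to $k$

As a benchmark, competition works well when observations far outnumber covariates.

**Proposition 1.** *In a Gaussian regression with $k/n\to0$, both $L_{J^*}$ and $R_{J^*}$ converge in probability to $\sigma_0^2$.*

### 4.2 The winner with $n$ small relative to $k$

**Theorem 1.** *Under Assumptions 1–3,*
$$L_{J^*}=O_P(1/\Lambda),\qquad \|\hat\beta_{J^*}\|^2=O_P(1/\ell),\qquad R_{J^*}=v+o_P(1),$$
*and $|J^*|\ge(1-o_P(1))\,n\ell/\Lambda$.*

The data need not be uninformative. Take a Gaussian regression with $o(n)$ relevant covariates. The agent who uses exactly those covariates has actual loss tending to $\sigma_0^2$, by the proof of Proposition 1 applied to her model. She takes part in the competition and loses. In the auction, the entire value of the data, $v-\sigma_0^2$, is lost through the choice of owner.

The conclusion does not require that the very most confident agent be selected. By Lemma 1, the forecast vanishes for every agent whose subjective loss is $o(\ell/\Lambda)$.

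**Theorem 2.** *Under Assumptions 1, 2 and 3(a), with $\rho_*=\sqrt{\ell/\Lambda}$:*

*i. $|J^*|=(1+o_P(1))\,n\rho_*$.*

*ii. $L_{J^*}=\dfrac{\gamma v}{\Lambda}\big(1+(2+o_P(1))\rho_*\big)$.*

*iii. $\|\hat\beta_{J^*}\|^2\le(v+o_P(1))/\sqrt{\Lambda\ell}$.*

The dimension comes from the tradeoff that MOPP identified. At dimension $\rho n$, imperfect fit raises the subjective loss by a proportion $\ell/(\rho\Lambda)$, and estimation uncertainty raises it by a proportion $\rho$. The sum is smallest at $\rho_*$.

Estimation uncertainty therefore keeps the winner's dimension well below $n$. But to first order, that dimension carries no information about the truth. It is the same whether $y$ depends on one covariate, on all of them, or on none.

## 5 Extensions and Implications

**A cap on complexity.** Suppose only models with at most $d$ covariates may compete, and let $J^d$ be the winner among them.

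**Theorem 3.** *Consider a Gaussian regression under Assumption 1. Suppose $\beta_0$ is supported on a set of size $s$, where $1\le s\le d$ and $s=o(n/\Lambda)$. Let $r=d\Lambda/n$ and fix $\eta\in(0,1)$.*

*i. If $r\le(1-\eta)\ell$, then*
$$L_{J^d}=\sigma_0^2e^{-r}(1+o_P(1)),\qquad R_{J^d}=\sigma_0^2(2-e^{-r})+o_P(1).$$

*ii. If $r\ge(1+\eta)\ell$, then $L_{J^d}=O_P(1/\Lambda)$, $\|\hat\beta_{J^d}\|=o_P(1)$ and $R_{J^d}=v+o_P(1)$.*

Up to vanishing terms, the losses are as follows.

| Cap | Subjective loss | Actual loss |
|---|---|---|
| $r\to0$ | $\sigma_0^2$ | $\sigma_0^2$ |
| $r$ constant | $\sigma_0^2e^{-r}$ | $\sigma_0^2(2-e^{-r})$ |
| $r\to\infty$, $r\le(1-\eta)\ell$ | $0$ | $2\sigma_0^2$ |
| $r\ge(1+\eta)\ell$ | $0$ | $\sigma_0^2+\lVert\beta_0\rVert^2$ |

Below the threshold, each unit by which a looser cap lowers the winner's subjective loss raises her actual loss by one unit. The damage is at most the noise variance. Above the threshold, the damage equals the variance of the signal.

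**Selection by likelihood.** An audience might instead adopt the model under which the data are most likely, as in Schwartzstein and Sunderam (2021). Let $J^{\rm ML}$ maximize the marginal likelihood of $Y$ given $X$. This changes the dimension, but the forecast still vanishes.

**Proposition 2.** *Under Assumptions 1, 2 and 3(a),*
$$|J^{\rm ML}|=(1+o_P(1))\frac{n}{\sqrt{\log(k/n)}},\qquad \|\hat\beta_{J^{\rm ML}}\|^2=O_P(\Lambda^{-1/2}).$$

**Non-conjugate priors.** The failure to learn does not require conjugacy. It also arises under other priors that measure coefficients in units of the noise.

**Proposition 3.** *Suppose Assumptions 1, 2 and 3(b) hold. Keep the prior on $\sigma^2$, but let $\beta_j=\sigma\theta_j/\sqrt{|J|}$. Here the $\theta_j$ are independent of $\sigma$ and i.i.d. from a fixed bounded distribution with mean zero and positive variance. Then the winner's subjective loss and the squared norm of her posterior mean are both $O_P(1/\Lambda)$.*

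## 6 Discussion and Conclusion

Every agent in this model updates correctly, and all start out equally confident. The failure comes from selection. When covariates are abundant, the most confident agent is one who has explained the sample as a coincidence.

The analysis has limits. It needs a rich population of models, or entrants who choose their models after seeing the data. It uses priors that tie the scale of the coefficients to that of the noise, so it does not cover known variance or the diffuse case $\gamma=0$. Assumption 2 excludes pervasive factors. The rates are logarithmic, and we make no claim about numerical accuracy at moderate $k/n$. The case in which $k$ is proportional to $n$ remains open.

### 6.1 Related Literature

The model, formula (1), and the tradeoff between fit and estimation uncertainty are due to MOPP. We add the regime $k\gg n$, the exact dimension of the winner, and her actual performance.

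The closest economic conclusion is that of Schwartzstein and Sunderam (2021). They show that competing persuaders, free to propose any likelihood function, tend to neutralize the data by making them look unsurprising. In our setting, models differ only in their lists of regressors, nobody tries to persuade, and the main selection criterion is confidence. Theorem 3 identifies how rich the set of models must be for neutralization to occur.

In statistics, Fan, Shao and Zhou (2018) study maximal spurious correlations for models much smaller than our winner. Verzelen (2012) shows that minimax behavior changes when $d\log(k/d)$ is of order $n$, the first of the two scales in Theorem 3. Scott and Berger (2010) explain why equal prior weights on models do not correct for multiplicity. Proposition 2 quantifies a consequence.

Wang, Donhauser and Yang (2022) study minimum-$\ell_1$-norm interpolation with Gaussian covariates. They show that noise can be interpolated with squared $\ell_1$ norm about $\sigma_0^2n/\Lambda$, which parallels the leading term of Lemma 2. Their estimator is consistent for sparse signals, whereas the estimator selected here loses the signal.

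Several proof ideas are borrowed. The second-moment argument for Lemma 2(ii) uses the sectioned construction of sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014). We apply it at vanishing distortion and amplify it by concentration, following Frieze (1990). The term $\sigma_0^2e^{-r}$ in Theorem 3 is Shannon's Gaussian distortion-rate function, and our stagewise construction resembles the encoder of Venkataramanan, Sarkar and Tatikonda (2014). The construction for Theorem 1 is related to bounds on random polytopes (Litvak et al., 2005) and uses a blocking device from Montgomery-Smith (1990).

## References

Birgé, L. and P. Massart (2007): "Minimal penalties for Gaussian model selection," *Probability Theory and Related Fields*, 138, 33–73.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Fan, J., Q.-M. Shao, and W.-X. Zhou (2018): "Are discoveries spurious? Distributions of maximum spurious correlations and their applications," *Annals of Statistics*, 46, 989–1017.

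Freedman, D. A. (1983): "A note on screening regression equations," *The American Statistician*, 37, 152–155.

Frieze, A. M. (1990): "On the independence number of random graphs," *Discrete Mathematics*, 81, 171–175.

Litvak, A. E., A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann (2005): "Smallest singular value of random matrices and geometry of random polytopes," *Advances in Mathematics*, 195, 491–523.

Montgomery-Smith, S. J. (1990): "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, 109, 517–522.

Montiel Olea, J. L., P. Ortoleva, M. Pai, and A. Prat (2019): "Competing models," version of June 25, 2019, arXiv:1907.03809. Revised version in *Quarterly Journal of Economics* (2022), 137, 2419–2457. Citations are to the 2019 version.

Schwartzstein, J. and A. Sunderam (2021): "Using models to persuade," *American Economic Review*, 111, 276–323.

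Scott, J. G. and J. O. Berger (2010): "Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem," *Annals of Statistics*, 38, 2587–2619.

Venkataramanan, R., A. Joseph, and S. Tatikonda (2014): "Lossy compression via sparse linear regression: Performance under minimum-distance encoding," *IEEE Transactions on Information Theory*, 60, 3254–3264.

Venkataramanan, R., T. Sarkar, and S. Tatikonda (2014): "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Transactions on Information Theory*, 60, 3265–3278.

Verzelen, N. (2012): "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electronic Journal of Statistics*, 6, 38–90.

Wang, G., K. Donhauser, and F. Yang (2022): "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," *AISTATS*, arXiv:2111.05987.

## A Main Appendix

### A.1 Preliminaries

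Inequalities are asserted for sufficiently large $n$. We use the following standard facts. For (F1), see Boucheron, Lugosi and Massart (2013, Theorem 5.6).

- **(F1)** A $b$-Lipschitz function of a standard normal vector exceeds its mean by at least $t$ with probability at most $e^{-t^2/(2b^2)}$. The same bound holds for the lower tail.
- **(F2)** If $0\le\tau\le\sqrt\Lambda$ and $\Lambda\ge1$, then $\Pr(\mathcal N(0,1)\ge\tau)\ge e^{-\tau^2/2}/(6\sqrt\Lambda)$.
- **(F3)** An $n\times m$ standard normal matrix $G$ has $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt m$. If $m\le n-2$, then $\mathbb E\operatorname{Tr}(G'G)^{-1}=m/(n-m-1)$.
- **(F4)** For $0<t<1$, $\Pr(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(F5)** Under Assumption 1, if $1\le d=o(n)$, the number of models of size at most $d$ is at most $(ek/d)^d=\exp(d\Lambda/2+o(n))$.

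Under Assumption 2, $v$ is bounded and bounded away from zero. The fourth-moment bound gives $\|Y\|^2/n=v+O_P(n^{-1/2})$ and $\max_iY_i^2=O_P(\sqrt n)$.

Let $\mathbb P_0$ be the law under which $X$ has its true distribution and $Y\sim\mathcal N(0,\mathbb I_n)$ is independent of $X$. Call events $A_n$, determined by the data, *negligible* if $n^{-1}\log\mathbb P_0(A_n)\to-\infty$.

**Lemma 4.** *Under Assumption 2, negligible events satisfy $\mathbb P(A_n)\to0$.*

*Proof.* We have $d\mathbb P/d\mathbb P_0\le(C\sqrt{2\pi})^ne^{\|Y\|^2/2}$. Hence
$$\mathbb P(A_n)\le\mathbb P\big(\|Y\|^2>(v+1)n\big)+e^{O(n)}\,\mathbb P_0(A_n)\to0.\qquad\square$$

### A.2 Proof of Lemma 1

By (1), $L_J\le K_n/\Lambda$ implies $F_J\le\frac32nK_n/\Lambda$. Let $d=(1-\eta)n\ell/\Lambda$, so that $1\le d=o(n)$, and take $|J|\le d$.

The fit $F_J$ is at least the squared distance from $Y$ to the span of $X_J$. Under $\mathbb P_0$ and given $X$, this squared distance is chi-square with at least $n-d$ degrees of freedom. Markov's inequality gives
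$$\mathbb P_0\big(F_J\le\tfrac32nK_n/\Lambda\big)\le e^{nK_n}\,\mathbb E_0\big[e^{-\Lambda F_J/2}\big]\le e^{nK_n}\Lambda^{-(n-d)/2}.$$
By (F5), the sum over all such $J$ is at most $\exp(-\eta n\ell/2+o(n\ell))$. Lemma 4 yields the first claim. The second follows from the first with $\eta=1/4$, together with (2). $\square$

### A.3 Proof of Lemma 2

We work under $\mathbb P_0$ and show that the failure events are negligible. Condition on $Y$ and choose an orthonormal basis whose first vector is $Y/\|Y\|$. In this basis write $X_j=(z_j,Z_j)\in\mathbb R\times\mathbb R^{n-1}$. All these coordinates are independent standard normals.

Write $\beta=tu$ with $\|u\|=1$ and minimize over $t$. For $|J|=m$ this gives
$$Q_J=\max_{\|u\|=1}\frac{(z_J'u)^2}{\gamma m+\|Z_Ju\|^2}. \tag{3}$$

**Proof of (i).** Fix $J$ and condition on $z_J$. Rotate $\mathbb R^m$ so that $z_J$ lies on the first axis. This preserves the law of $Z_J$. Let $U=\|z_J\|^2$, and let $V$ be the squared distance from the first rotated column of $Z_J$ to the span of the others. Then $U\sim\chi^2_m$ and $V\sim\chi^2_{(n-m)_+}$ are independent.

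The numerator in (3) is $Uu_1^2$ and the denominator is at least $(\gamma m+V)u_1^2$. So $Q_J\le U/(\gamma m+V)$. With $\vartheta=1-1/\Lambda$,
$$\mathbb P_0(\gamma Q_J\ge q_m)\le\mathbb E_0\,e^{\vartheta(U-mq_m-q_mV/\gamma)/2}=\Lambda^{m/2}\,e^{-\vartheta mq_m/2}\,(1+\vartheta q_m/\gamma)^{-(n-m)_+/2}.$$

Let $c=\max\{0,\log(4\gamma)\}$. Since $\Lambda/2\le q_m\le2\Lambda$,
$$\vartheta mq_m\ge m\Lambda-(1-\eta)n\ell+3m\ell-2m,$$
$$(n-m)_+\log(1+\vartheta q_m/\gamma)\ge(n-m)(\ell-c)\ge n\ell-m\ell-cn .$$
Also $2\log\binom km\le m(\Lambda+2)+2m\log(n/m)\le m(\Lambda+2)+n$. Combining these bounds,
$$2\log\Big[\tbinom km\,\mathbb P_0(\gamma Q_J\ge q_m)\Big]\le-\eta n\ell+(1+c)n-m(\ell-4).$$
Summing over $1\le m\le k$ shows that the failure event is negligible.

**Proof of (ii).** If $\Lambda-n\ell/m-8\ell\le0$, the claim follows from $Q_J\ge0$. Otherwise define $\tau>0$, $N$ and $M$ by
$$\tau^2=\Lambda-\frac{n\ell}m-8\ell,\qquad N=\big\lceil\Lambda^{1+n/(2m)}\big\rceil,\qquad M=\lceil\Lambda^2\rceil .$$
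We look for $m$ covariates with $z_j\ge\tau$ whose vectors $Z_j$ nearly cancel.

*Step 1 (Screening).* By (F2), the number of $j$ with $z_j\ge\tau$ is binomial with mean at least $n\Lambda^{7/2+n/(2m)}/6\ge2MmN$. By (F4), there are at least $MmN$ such indices outside a negligible event. Condition on $z$, and arrange $MmN$ of them in $M$ disjoint arrays, each with $m$ rows and $N$ columns. Their vectors $Z_j$ remain independent standard normal.

*Step 2 (Second moment).* Fix one array, with vectors $Z_{i,a}$. For $\alpha\in\{1,\dots,N\}^m$ define
$$S_\alpha=\frac1{\sqrt m}\sum_{i=1}^mZ_{i,\alpha_i},\qquad w_\alpha=e^{-(\Lambda-1)\|S_\alpha\|^2/2},\qquad W=\sum_\alpha w_\alpha,\qquad \Phi=\min_\alpha\|S_\alpha\| .$$
Then $\mathbb E_0w_\alpha=\Lambda^{-(n-1)/2}$. If $\alpha$ and $\alpha'$ agree in a fraction $t$ of the rows, corresponding coordinates of $S_\alpha$ and $S_{\alpha'}$ have correlation $t$. A Gaussian integral gives
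$$\frac{\mathbb E_0[w_\alpha w_{\alpha'}]}{(\mathbb E_0w_\alpha)^2}=(1-\vartheta^2t^2)^{-(n-1)/2}\le\Lambda^{tn/2}.$$
The inequality holds because $-\log(1-\vartheta^2t^2)$ is convex in $t$, vanishes at $0$, and is at most $\ell$ at $1$.

For a uniformly random pair $(\alpha,\alpha')$, the count $mt$ is binomial with parameters $m$ and $1/N$. Therefore
$$\frac{\mathbb E_0W^2}{(\mathbb E_0W)^2}\le\Big(1+\frac{\Lambda^{n/(2m)}}N\Big)^m\le e^{n/\Lambda}.$$

Let $W_1\le W$ be the sum of the terms with $\|S_\alpha\|^2\le2n/\Lambda$. Reweighting by $w_\alpha$ turns the law of $S_\alpha$ into $\mathcal N(0,\mathbb I_{n-1}/\Lambda)$, so Markov's inequality gives $\mathbb E_0W_1\ge\mathbb E_0W/2$. By Cauchy–Schwarz,
$$\mathbb P_0(\Phi^2\le2n/\Lambda)=\mathbb P_0(W_1>0)\ge\tfrac14e^{-n/\Lambda}.$$

*Step 3 (Amplification).* The function $\Phi$ is 1-Lipschitz in the entries of the array. The lower tail in (F1) and Step 2 imply
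$$\mathbb E_0\Phi\le\sqrt{2n/\Lambda}+\sqrt{2n/\Lambda+2\log4}\le3\sqrt{n/\Lambda}.$$
The upper tail then gives $\mathbb P_0(\Phi^2>16n/\Lambda)\le e^{-n/(2\Lambda)}$. The arrays are independent, so all $M$ of them fail with probability at most $e^{-n\Lambda/2}$, which is negligible.

*Step 4 (Conclusion).* Let $J$ consist of the indices chosen by a minimizing $\alpha$ in a successful array. Taking $u=\mathbf 1/\sqrt m$ in (3) and using $\tau^2\le\Lambda$,
$$\gamma Q_J\ge\frac{\tau^2}{1+16n/(\gamma m\Lambda)}\ge\tau^2-\frac{16n}{\gamma m}.\qquad\square$$

### A.4 Proof of Lemma 3

The bound on column norms follows from (F4) and a union bound. Let $\lambda=\gamma m$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $X_J'X_J$. Then $T_J=\sum_i(\mu_i+\lambda)^{-1}$, and Jensen's inequality gives the lower bound.

As a function of $X_J$,
$$\|\nabla T_J\|^2=\sum_i\frac{4\mu_i}{(\mu_i+\lambda)^4}\le\frac{4T_J}{\lambda^2}.$$
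So $\sqrt{T_J}$ is $(1/\lambda)$-Lipschitz. By (F3), its mean is at most $\sqrt{m/(n-m-1)}$. By (F1), the upper bound fails for a given $J$ with probability at most $k^{-2m}$. There are at most $k^m$ models of size $m$, and $\sum_{m\ge1}k^{-m}\to0$. $\square$

### A.5 Proof of Proposition 1

Write $\varepsilon=Y-X\beta_0$, and pad coefficient vectors with zeros. Since $k/n\to0$, the standard Gaussian singular value bound gives $X'X\succeq(n/2)\mathbb I$ w.h.p. Hence $T_J\le2k/n$ for all $J$. The full model has fit at most $\|\varepsilon\|^2+\gamma k\|\beta_0\|^2$. By (1), $F_{J^*}\le n\sigma_0^2+o_P(n)$.

Let $\Pi$ be the projection onto the span of $X$, so that $\|\Pi\varepsilon\|^2=O_P(k)$. Then
$$F_{J^*}\ge\|\varepsilon-\Pi\varepsilon\|^2+\|\Pi\varepsilon-X(\hat\beta_{J^*}-\beta_0)\|^2 .$$
The first term is $n\sigma_0^2+o_P(n)$, so the second is $o_P(n)$. It follows that $L_{J^*}\to\sigma_0^2$ and $\|\hat\beta_{J^*}-\beta_0\|\to0$ in probability. Finally, $R_{J^*}=\sigma_0^2+\|\hat\beta_{J^*}-\beta_0\|^2$. $\square$

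### A.6 Proof of Theorem 1

It suffices to find a model with $F_J=O_P(n/\Lambda)$. Then (1) and (2) give $L_{J^*}=O_P(1/\Lambda)$. The other claims follow from Lemma 1, applied with arbitrarily large constant $K_n$, and from (2).

Under Assumption 3(a), such a model is given by Lemma 2(ii) with $m=n$. Assume 3(b), and let $H$ be the data matrix of $h$. Call $j$ *eligible* if $\mathbb E[\xi_j^2]\ge1/C$. In Steps 1 and 2 we condition on $(Y,H)$.

*Step 1 (Blocks).* Let $p=\lfloor\Lambda/4\rfloor$. Assign the observations one at a time to $p$ blocks, always choosing a block $B$ with the smallest current $\|Y_B\|^2$. At the end every block satisfies
$$\|Y_B\|^2\le u^2:=\|Y\|^2/p+\max_iY_i^2 .$$
Since $\Lambda=o(\sqrt n)$, we have $u^2=O_P(n/\Lambda)$.

*Step 2 (Tilting).* Let $g\in\mathbb R^n$ be the column of noise terms of an eligible covariate. For any vector $a$, $\mathbb E(a'g_B)^2\ge\|a\|^2/C$ and $\mathbb E(a'g_B)^4\le3C\|a\|^4$. By Hölder's inequality, $\mathbb E|a'g_B|\ge c\|a\|$ with $c=1/(\sqrt3C^2)$.

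The convex set $\{\mathbb E[\phi(g_B)g_B]:|\phi|\le1\}$ has support function $a\mapsto\mathbb E|a'g_B|$. It therefore contains the open ball of radius $c$. Choose $|\phi_B|\le1$ with $\mathbb E[\phi_Bg_B]=cY_B/(2u)$, and set $\psi_B=1+(\phi_B-\mathbb E\phi_B)/2$. Then
$$0\le\psi_B\le2,\qquad\mathbb E\psi_B=1,\qquad\mathbb E[\psi_Bg_B]=Y_B/t,\qquad\text{where }t=4u/c .$$

*Step 3 (Selection).* Using independent auxiliary randomization, accept each eligible covariate with probability $2^{-p}\prod_B\psi_B(g_B)$. Given $(Y,H)$, acceptances are independent and each has probability $2^{-p}$. The accepted set is therefore independent of $(Y,H)$. Its expected size is at least
$$2^{-p}\sqrt{nk}\ge n(k/n)^{(1-\log2)/2},$$
so w.h.p. it has at least $n$ elements. Work on this event, and let $J$ consist of the first $n$.

Given $(Y,H)$ and the accepted set, the noise columns in $J$ are independent, with densities $\prod_B\psi_B$ relative to their original laws. Each has mean $Y/t$. Each has $\mathbb E\|g\|^2\le2n$, because the marginal density of every block is at most $2$. Their average $\bar g$ therefore satisfies $\mathbb E\|\bar g-Y/t\|^2\le2$.

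Let $\bar h=H_J\mathbf 1/n$. Since $J$ is independent of $H$ and $\mathbb E[hh']\preceq\Sigma$, we have $\mathbb E\|\bar h\|^2\le C$. Thus
$$\|Y-(t/n)X_J\mathbf 1\|=t\,\|Y/t-\bar g-\bar h\|=t\cdot O_P(1). \tag{4}$$
The penalty at $\beta=(t/n)\mathbf 1$ is $\gamma t^2$. Hence $F_J=t^2\,O_P(1)=O_P(n/\Lambda)$. $\square$

### A.7 Proof of Theorem 2

By (1), the winner minimizes
$$G_J:=\frac{n'\Lambda L_J}{\gamma\|Y\|^2}=(1+T_J)\Big(\frac{\Lambda}{\gamma+\gamma Q_J}+\delta_n\Big),\qquad\delta_n=\frac{2b_0\Lambda}{\gamma\|Y\|^2}=o_P(\Lambda^{-1/2}).$$

*Step 1 (Upper bound).* Apply Lemma 2(ii) with $m=\lceil n\rho_*\rceil$. Since $\ell/\Lambda=\rho_*^2$, the resulting model has $\gamma Q_J\ge\Lambda(1-(1+o(1))\rho_*)$. By Lemma 3, it has $T_J=(1+o(1))\rho_*$. Hence
$$\log G_{J^*}\le(2+o_P(1))\rho_* . \tag{5}$$

*Step 2 (Lower bound).* Fix $\eta\in(0,1)$. By Lemma 2(i), w.h.p. every $J$ with $\gamma Q_J>\Lambda/2$ satisfies
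$$\log\frac{\Lambda}{\gamma+\gamma Q_J}\ge(1-\eta)\frac{n\ell}{|J|\Lambda}-\frac{4\ell}\Lambda . \tag{6}$$
Every other model has $G_J\ge2-o(1)$ and cannot win, by (5). So, with $\rho=|J^*|/n$, w.h.p.
$$\log G_{J^*}\ge\log(1+T_{J^*})+(1-\eta)\rho_*^2/\rho-4\rho_*^2 .$$
Together with (5), this gives $T_{J^*}=o_P(1)$. The lower bound in Lemma 3 then gives $\rho=o_P(1)$ and, w.h.p., $\log(1+T_{J^*})\ge(1-\eta)\rho$.

*Step 3 (Comparison).* W.h.p.,
$$(1-\eta)\Big(\frac\rho{\rho_*}+\frac{\rho_*}\rho\Big)-4\rho_*\le\frac{\log G_{J^*}}{\rho_*}\le2+o_P(1).$$
Since $\eta$ is arbitrary, $\rho/\rho_*\to1$ in probability and $\log G_{J^*}=(2+o_P(1))\rho_*$. This proves (i). It also proves (ii), because $\|Y\|^2/n'=v+o_P(\rho_*)$. Finally, by (1) and (2),
$$\|\hat\beta_{J^*}\|^2\le\frac{n'L_{J^*}}{\gamma|J^*|}=\frac{v+o_P(1)}{\Lambda\rho_*},$$
which is (iii). $\square$

### A.8 Proof of Theorem 3

**Proof of (i).** Let $D=e^{-r}$ and $\varepsilon=Y-X\beta_0$, and let $S$ be the given set of size $s$. Note that
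$$D\ge\Lambda^{-(1-\eta)},\qquad d\le n\ell/\Lambda=o(nD),\qquad nD\to\infty .$$

*Step 1 (Upper bound).* We show that
$$L_{J^d}\le\sigma_0^2D(1+o_P(1)). \tag{7}$$
Passing to subsequences, we may assume that $r\to0$ or that $r$ is bounded away from zero. If $r\to0$, use the model $S$. It has $F_S\le\|\varepsilon\|^2+\gamma s\|\beta_0\|^2$, and $T_S=o_P(1)$ by (F3).

Otherwise, form $d-s$ disjoint groups of $\lceil k/n\rceil$ covariates outside $S$. This is possible because $d=o(n)$. Start from $e_0=\varepsilon$. At stage $i$, choose the column $X_{j_i}$ in group $i$ that maximizes $a_i=X_{j_i}'e_{i-1}/\|e_{i-1}\|$. Let $e_i=e_{i-1}-c_iX_{j_i}$ be the residual from projecting $e_{i-1}$ on that column. Then
$$\|e_i\|^2=\|e_{i-1}\|^2\big(1-a_i^2/\|X_{j_i}\|^2\big)=\|e_{i-1}\|^2-c_i^2\|X_{j_i}\|^2 .$$

Given the earlier stages, $a_i$ is the maximum of at least $e^{\Lambda/2}$ independent standard normals. By (F2), $a_i<\sqrt{\Lambda-3\ell}$ with probability at most $e^{-\Lambda/6}$. Markov's inequality, the column bounds in Lemma 3, and $r\le\ell$ give
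$$\sum_i\frac{a_i^2}{\|X_{j_i}\|^2}\ge\frac{\big(d-s-O_P(de^{-\Lambda/6})\big)(\Lambda-3\ell)}{n+n^{4/5}}=r-o_P(1).$$
So the final residual has squared norm at most $n\sigma_0^2D(1+o_P(1))$. By telescoping, $\sum_ic_i^2\le2\|\varepsilon\|^2/n$ w.h.p.

Let $J$ consist of $S$ and the chosen columns, with coefficients $\beta_0$ and $(c_i)$. The penalty is $O_P(d)=o_P(nD)$, and $T_J=o_P(1)$ by Lemma 3. This proves (7).

*Step 2 (A net).* By (2) and $F_J\le\|Y\|^2$, there is a constant $B\ge1$ such that w.h.p. $\|\hat\beta_J\|\le B\sqrt{n/|J|}$ for all $J$. For each $J$ of size $m\le d$, take a $(1/\Lambda)$-net of this ball with at most $(3B\Lambda\sqrt{n/m})^m$ points. This number is $e^{o(n)}$ uniformly in $m\le d$. Let $\mathcal B\subset\mathbb R^k$ be the union of the nets. By (F5), $\log|\mathcal B|\le nr/2+o(n)$.

By (F1), (F3) and (F5), w.h.p.
$$\max_{|J|\le d}\|X_J\|_{\rm op}\le\sqrt n+\sqrt d+\sqrt{n(r+1)}=O(\sqrt{n\ell}).$$
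Replacing $\hat\beta_J$ by a nearest point of its net therefore changes $\|Y-X\beta\|$ by $O(\sqrt{n\ell}/\Lambda)=o(\sqrt{nD})$.

*Step 3 (Fit determines actual loss).* Put $\omega=\|\varepsilon\|^2/(n\sigma_0^2)$, which tends to one in probability, and
$$w(\beta)=D+\|\beta-\beta_0\|^2/\sigma_0^2 .$$
For fixed $\beta$, the vector $X(\beta-\beta_0)$ is normal and independent of $\varepsilon$. A Gaussian integral gives
$$\mathbb E\Big[\exp\Big(-\frac{\|Y-X\beta\|^2}{2\sigma_0^2D}\Big)\,\Big|\,\varepsilon\Big]=\exp\Big(-\frac n2\Big[r+\log w(\beta)+\frac\omega{w(\beta)}\Big]\Big).$$
Apply Markov's inequality at $|\mathcal B|e^{\sqrt n}$ times this conditional mean, and take a union bound. W.h.p., uniformly over $\beta\in\mathcal B$,
$$\frac{\|Y-X\beta\|^2}{n\sigma_0^2D}\ge\log w(\beta)+\frac\omega{w(\beta)}-o(1). \tag{8}$$

Let $\tilde\beta$ be the net point for $\hat\beta_{J^d}$. By (1), (7) and Step 2, the left side of (8) at $\tilde\beta$ is at most $1+o_P(1)$. The function $\log t+1/t$ is at least one, and is close to one only when $t$ is close to one. Apply this with $t=w(\tilde\beta)/\omega$. It follows that both $w(\tilde\beta)$ and the left side of (8) at $\tilde\beta$ tend to one in probability.

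The second limit, Step 2 and (1) give the lower bound matching (7). The first gives
$$R_{J^d}=\sigma_0^2+\|\hat\beta_{J^d}-\beta_0\|^2=\sigma_0^2(2-D)+o_P(1).$$

**Proof of (ii).** Let $m=\lceil(1+\eta/2)n\ell/\Lambda\rceil$, which is at most $\min\{d,n\}$. By Lemma 2(ii), w.h.p. some model of size $m$ has
$$\gamma Q_J\ge\Big(\frac{\eta}{2+\eta}-o(1)\Big)\Lambda .$$
So $L_{J^d}=O_P(1/\Lambda)$ by (1) and (2). Lemma 1 and (2) give the remaining claims. $\square$

## B Supplementary Material

### B.1 Proof of Proposition 2

With $m=|J|$, the marginal likelihood is proportional to
$$\det\big(\mathbb I+X_J'X_J/(\gamma m)\big)^{-1/2}\,(2b_0+F_J)^{-(n+2a_0)/2}.$$
With $\delta_n$ as in Section A.7, $J^{\rm ML}$ therefore minimizes
$$\Delta_J+\log\Big(\frac\Lambda{\gamma+\gamma Q_J}+\delta_n\Big),\qquad\Delta_J=\frac{\log\det(\mathbb I+X_J'X_J/(\gamma m))}{n+2a_0}\ge0 .$$
Write $m=wn\sqrt{2/\Lambda}$ and $\kappa=\ell/\sqrt{2\Lambda}$, so that $n\ell/(m\Lambda)=\kappa/w$. On the event of Lemma 3, Jensen's inequality gives
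$$-m\log(\gamma T_J)\le(n+2a_0)\Delta_J\le m\log\big(1+2n/(\gamma m)\big).$$
Hence $\Delta_J=(1+o(1))w\kappa$ uniformly over models with $w\in[1/3,3]$.

Now take $w>3$, and let $m_1=\lfloor3n\sqrt{2/\Lambda}\rfloor$. The determinant is unchanged if $X_J'X_J$ is replaced by $X_JX_J'$. The matrix $X_JX_J'/m$ is the average of $X_KX_K'/m_1$ over subsets $K\subseteq J$ of size $m_1$. Concavity of $\log\det$ gives $\Delta_J\ge(3-o(1))\kappa$.

By Lemma 2(ii) with $m=\lceil n\sqrt{2/\Lambda}\rceil$, the minimum of the criterion is at most $(2+o_P(1))\kappa$. In particular, w.h.p. the minimizer has $\gamma Q_J>\Lambda/2$. By (6), for each fixed small $\eta>0$ it satisfies
$$\Delta_J+(1-\eta)\kappa/w\le(2+o_P(1))\kappa .$$
This rules out $w<1/3$ and $w>3$, and then gives $w+(1-\eta)/w\le2+o_P(1)$. Since $\eta$ is arbitrary, $w\to1$ in probability. Finally, $F_J\le2\gamma\|Y\|^2/\Lambda$, so (2) gives the bound on $\hat\beta_J$. $\square$

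### B.2 Proof of Proposition 3

Suppose $|\theta_j|\le B$. Every agent's prior then imposes $\|\beta\|\le B\sigma$. Let $L_J$ and $\hat\beta_J$ denote her subjective loss and posterior mean under the new prior, and let $\mathbb E_J$ denote her expectation. She can always forecast zero, so
$$\|\hat\beta_J\|^2/B^2\le\mathbb E_J[\sigma^2\mid D_n]\le L_J\le(1+CB^2)\,\mathbb E_J[\sigma^2\mid D_n].$$
It suffices to find one model with $\mathbb E_J[\sigma^2\mid D_n]=O_P(1/\Lambda)$.

Take $J$ and $t$ from Section A.6. The moment bounds there also give $\sum_{j\in J}\|X_j\|^2=O_P(n^2)$. Let $\mu=\mathbb E[\theta_j\mid\theta_j>0]$ and $\sigma_*=t/(\mu\sqrt n)$. By the definition of $t$, both $\Lambda\sigma_*^2$ and its reciprocal are $O_P(1)$. By (4),
$$\|Y/\sigma_*-\mu X_J\mathbf 1/\sqrt n\|^2=O_P(n).$$

Consider the parameter values for which

- $\sigma_*\le\sigma\le(1+1/n)\sigma_*$,
- every $\theta_j$ is positive, and
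- $\|X_J(\theta-\mu\mathbf 1)\|^2\le2B^2\sum_{j\in J}\|X_j\|^2$.

The first condition has prior probability $\exp(-O_P(\Lambda+\log n))$. The second has prior probability $e^{-O(n)}$. Given the second, the third has probability at least $1/2$ by Markov's inequality. Uniformly over these parameter values, $\|Y/\sigma-X_J\theta/\sqrt n\|^2=O_P(n)$.

Up to a constant factor, the likelihood is $\sigma^{-n}\exp(-\|Y/\sigma-X_J\theta/\sqrt n\|^2/2)$. Its prior mean is therefore at least $(K\sigma_*)^{-n}$ for some data-dependent $K=O_P(1)$. The likelihood never exceeds $\sigma^{-n}$, so
$$\mathbb E_J\big[\sigma^2\,\mathbf 1\{\sigma>K\sigma_*\}\mid D_n\big]\le(K\sigma_*)^{2-n}(K\sigma_*)^n=K^2\sigma_*^2 .$$
Hence $\mathbb E_J[\sigma^2\mid D_n]\le2K^2\sigma_*^2=O_P(1/\Lambda)$. $\square$
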